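# Instance-Optimal Query Bounds for Matrix Learning in Schatten Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix that is accessible only through matrix-vector products can often be approximated by a structured one after few products. The number needed is known for some particular structures and for the hardest family of a given size, and it has been asked whether one parameter governs all families. We give such a parameter, the window entropy, and determine the Schatten norms for which it works. When $p$ is an even integer or $p=\infty$, it characterizes the query complexity of agnostic Schatten-$p$ approximation for every family of $n\times n$ matrices. The characterization is uniform in $p$ and holds up to factors polynomial in $\log n$ and the inverse accuracy, in both the query count and the scale of the entropy. For every other $p>1$ it fails: a family of two matrices can require $n^{\Omega(1)}$ queries.

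## 1 Introduction

Hessians, solution operators and Jacobians are often available only through the maps $x\mapsto Ax$ and $x\mapsto A^\top x$. A basic learning problem is to approximate $A$ nearly as well as the best member of a known family $\mathcal F$, using few such queries. Amsel et al. (2025) showed that $\tilde O(\sqrt{\log|\mathcal F|})$ queries suffice for finite families in the Frobenius norm, and that this is tight in the worst case. They asked for a theory that characterizes the query complexity of a family, as the VC and fat-shattering dimensions do for sample complexity. Musco and Ramesh (2026) gave a nearly tight answer for fixed sparsity patterns, and raised the question again for linear and nonlinear families.

There is a natural candidate. Suppose that $A$ is supported on an $r$-dimensional row space and an $r$-dimensional column space. We call such a pair a *window*. A query then returns only $r$ numbers, so a family that displays $e^{\kappa r}$ different matrices in the window should need about $\kappa$ queries. Neither direction of this claim is immediate. The members of $\mathcal F$ extend outside the window, where they may be easy to recognize. And an algorithm does not know which window is relevant.

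Our upper bound rests on the observation that overfitting is informative. If regression over $e^b$ hypotheses overfits $m$ queries, then the Jacobian of the fitted values exposes a subspace of dimension about $b/m$ that is responsible. Taking $m$ somewhat larger than $\kappa$ halves the window, and logarithmically many halvings exhaust it.

**Contributions of this paper.**

- We prove that window entropy is a lower bound on the query complexity of every family, for every $p\in[2,\infty]$. The bound applies to adaptive algorithms that may output any matrix.
- We prove a corresponding upper bound for all even $p$ and for the spectral norm. The output lies in the convex hull of the family. For $p=2$ it can be taken in the family itself.
- We show that these are the only exponents $p>1$ for which such an upper bound holds.

**Other related works.** Bounds are known for fixed sparsity (Amsel et al., 2024), hierarchical matrices (Chen et al., 2024) and low rank (Zhang et al., 2026). We know of no published characterization that covers all families in any norm.

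Our estimates use offset complexities (Liang et al., 2015), the Q-aggregation functional (Dai et al., 2012), and Stein's identity for exponential weights (Leung and Barron, 2006). The negative result follows the block Krylov and moment matching method of Chewi et al. (2024); see also Dereziński et al. (2026). Li and Woodruff (2016) found a related distinction between even and other exponents for estimating Schatten norms in a stream.

## 2 Preliminaries

Let $n\ge2$, $1<p\le\infty$, $0<\varepsilon\le1/2$ and $L=\log(n/\varepsilon)$. We write $\|M\|_p$ for the $\ell_p$ norm of the singular values, $\|M\|_F=\|M\|_2$, $p^*$ for the dual exponent, and $\langle M,N\rangle=\operatorname{tr}M^\top N$. Projectors are orthogonal, and $c,C$ denote positive absolute constants. The family $\mathcal F\subset\mathbb R^{n\times n}$ is nonempty, closed and known to the algorithm. Only queries are counted.

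**Definition 2.1** (Learner). An $\varepsilon$-learner receives a starting point $B_0\in\mathcal F$, makes adaptive queries to $A$ and $A^\top$, and outputs a matrix $\hat B$. For all $A$ and $B_0$, with probability at least $2/3$,

$$\|A-\hat B\|_p\le \mathrm{OPT}+\varepsilon\|A-B_0\|_p,\qquad \mathrm{OPT}=\min_{B\in\mathcal F}\|A-B\|_p .$$

We denote by $Q_p(\mathcal F,\varepsilon)$ the least worst-case number of queries of an $\varepsilon$-learner.

An algorithm with error $(1+\varepsilon)\mathrm{OPT}$ is an $\varepsilon$-learner, so our lower bounds apply to it. Section 4 explains how to pass in the other direction.

**Definition 2.2** (Window entropy). A *local family* is a set

$$K=\{(B-B_0)/R:\ B\in\mathcal F,\ \|B-B_0\|_p\le R\},\qquad B_0\in\mathcal F,\ R>0 .$$

Let $\operatorname{Pack}(\cdot,\delta)$ be the largest size of a subset with pairwise $\|\cdot\|_p$-distances greater than $\delta$. Define

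$$\kappa_p(\mathcal F,\delta)=\sup\ \frac1r\log\operatorname{Pack}(V^\top KW,\delta).$$

The supremum is over local families $K$, integers $1\le r\le n$, and $V,W\in\mathbb R^{n\times r}$ with orthonormal columns.

Every local family is compact, contains $0$ and lies in the unit ball. We need three facts about the norm.

**Lemma 2.1.** *Let $p\ge2$.*

1. *If $M$ is split into two blocks of rows, or of columns, then $\|M\|_p^2\le\|M_1\|_p^2+\|M_2\|_p^2$.*
2. *If $p<\infty$ and $y$ is the gradient of $\|\cdot\|_p$ at $M\ne0$, then*
$$\|M+H\|_p^2\le\|M\|_p^2+2\|M\|_p\langle y,H\rangle+(p-1)\|H\|_p^2 .$$
3. *Let $p$ be even. Let $S=M^\top MM^\top\cdots$ have $p/2-1$ factors, and let $T=MS$. Then*
$$TS^\top=M(M^\top M)^{p/2-1},\qquad \|T\|_F^2=\|M\|_p^p,\qquad \|DS\|_F^2\le\|D\|_p^2\|M\|_p^{p-2}\ \text{ for all }D.$$

The first fact is the triangle inequality for $\|M_1^\top M_1+M_2^\top M_2\|_{p/2}$. The second is the differential form of the uniform smoothness inequality of Ball et al. (1994). The third follows from $SS^\top=(M^\top M)^{p/2-1}$ and Hölder's inequality.

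Evenness enters only through the third fact: a product with $S$ or $T$ costs at most $p/2$ queries to $M$. In particular, averaging $\|Tg\|^2$ over $O(\xi^{-2}\log(2/\beta))$ standard Gaussian vectors estimates $\|M\|_p^p$ within a factor $1\pm\xi$, except with probability $\beta$.

## 3 Windowwise Estimates

Our aim in this section is to estimate $\langle Y,D\rangle$ for all $D$ in a local family, where $Y=TS^\top$ is available only through its factors. The proofs are in the Appendix.

### 3.1 Finite Sets

In this subsection and the next, $0<\delta\le1$ and $T,S\in\mathbb R^{n\times n}$ satisfy $\|T\|_F\le1$. The finite set $\mathcal N$ contains $0$, satisfies $\log|\mathcal N|\le b$ with $b>0$, and has $\|DS\|_F\le1$ for all $D\in\mathcal N$. For independent standard Gaussian matrices $G,G'\in\mathbb R^{n\times m}$, put

$$\hat h(D)=\frac{\langle TG,DSG\rangle-\delta\|DSG\|_F^2}{m},\qquad 
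\mathcal G(T)=\mathbb E\max_{D\in\mathcal N}\frac{\langle TG',DSG\rangle-\delta\|DSG\|_F^2}{m}.$$

**Theorem 3.1.** *We have $\mathbb E\,\hat h(D)\ge\langle TS^\top,D\rangle-\delta$ for each $D\in\mathcal N$, and*

$$\mathbb E\max_{D\in\mathcal N}\big(\hat h(D)-\langle TS^\top,D\rangle\big)\le\delta+2\mathcal G(T).$$

The quantity $\mathcal G(T)$ measures how well the hypotheses fit responses that were generated from unrelated queries. It can be large, because we will take $m$ much smaller than $b$.

### 3.2 One Window

The cause of a large $\mathcal G(T)$ can be found and set aside.

**Theorem 3.2.** *Let $P$ be a known projector. With $O(m\delta^{-2})$ products with $T$ and $S$, one can compute a projector $P'\preceq P$ and a function $h:\mathcal N\to\mathbb R$ such that, for $Y'=(P-P')TS^\top$,*

$$\mathbb E\operatorname{rank}P'\le\frac{6b}{m\delta^6},\qquad \mathbb E\max_{D\in\mathcal N}\big(h(D)-\langle Y',D\rangle\big)\le7\delta,$$

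*and $\mathbb E\big(\langle Y',D\rangle-h(D)\big)\le\delta$ for each $D\in\mathcal N$.*

The number of hypotheses affects only the rank of the part that is set aside.

### 3.3 All Windows

We apply Theorem 3.2 alternately on the left and on the right, choosing a new net whenever the window shrinks.

**Theorem 3.3.** *Let $p$ be even, let $K$ be a local family, and put $\kappa=\kappa_p(\mathcal F,\delta)$ and $\ell=\lceil\log_2(n/\delta)\rceil$. Let $\|M\|_p\le1$ and $Y=M(M^\top M)^{p/2-1}$. With $O(p(1+\kappa)\ell\delta^{-8})$ queries to $M$, one can compute a function $h:K\to\mathbb R$ with finitely many values such that*

$$\mathbb E\sup_{D\in K}\big(h(D)-\langle Y,D\rangle\big)\le17\delta\ell,\qquad \mathbb E\big(\langle Y,D\rangle-h(D)\big)\le5\delta\ell\ \text{ for each }D\in K.$$

In particular, a maximizer of $h$ maximizes $\langle Y,\cdot\rangle$ over $\operatorname{conv}K$ up to an expected error of $22\delta\ell$.

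## 4 Query Bounds

We turn this linear optimization routine into a learner by the Frank–Wolfe method.

**Lemma 4.1.** *For even $p$ there is an $\varepsilon$-learner with output in $\operatorname{conv}\mathcal F$ that makes at most*

$$Cp^2(L/\varepsilon)^{10}\big(1+\kappa_p(\mathcal F,c\varepsilon/L)\big)$$

*queries. For $p=2$ the output can be taken in $\mathcal F$, with $\varepsilon^2$ in place of $\varepsilon$ in this bound.*

*Proof.* An *estimate* for $M$ is a number $\nu$ with $\|M\|_p^p\le\nu^p\le3\|M\|_p^p$. We compute estimates as in Section 2, with total failure probability at most $1/12$. Their cost is within the stated bound. We analyze the run in which any failed estimate is replaced by a correct one.

Let $R$ be twice an estimate for $A-B_0$. If $R=0$, output $B_0$. Otherwise let $K$ be the local family of $(B_0,R)$ and put $E=(A-B_0)/R$, so that $\|E\|_p\le1/2$. A best member of $\mathcal F$ is within $2\|A-B_0\|_p\le R$ of $B_0$. Hence

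$$u_*:=\min_{D\in\operatorname{conv}K}\|E-D\|_p\le\mathrm{OPT}/R.$$

Let $D_*$ attain this minimum. Set $\gamma=\varepsilon/64$, $\eta=\gamma^2/p$ and $\delta=c\varepsilon/L$, with $c$ small enough that $66\delta\ell\le\gamma$.

Start from $D_0=0$. At step $t$, compute an estimate $\nu$ for $E-D_t$, and stop if $\nu\le2\gamma$. Otherwise apply Theorem 3.3 to $M=(E-D_t)/\nu$, let $\hat D$ maximize $h$, and put

$$D_{t+1}=(1-\eta)D_t+\eta\hat D.$$

Consider a step that does not stop. Then $u_t=\|E-D_t\|_p\ge\gamma$. Let $y$ be the gradient of the norm at $E-D_t$. We have $Y=(u_t/\nu)^{p-1}y$, and the scalar factor is at least $1/3$. Therefore

$$e_t=\max_{D\in K}\langle y,D-\hat D\rangle\ge0$$

has conditional mean at most $66\delta\ell\le\gamma$. Also $\langle y,D_*-D_t\rangle\ge u_t-u_*$ by convexity. Lemma 2.1(2), with $\|\hat D-D_t\|_p\le2$, gives

$$u_{t+1}\le\frac{u_{t+1}^2+u_t^2}{2u_t}\le u_t-\eta(u_t-u_*-e_t)+\frac{2p\eta^2}{\gamma}.$$

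Put $g_t=u_t-u_*\ge0$, and $g_t=0$ after a stop. Then $\mathbb Eg_{t+1}\le(1-\eta)\mathbb Eg_t+3\eta\gamma$. After $k=\lceil\eta^{-1}\log(1/\gamma)\rceil$ steps, $\mathbb Eg_k\le4\gamma$. By Markov's inequality the last iterate $D$ satisfies $\|E-D\|_p\le u_*+16\gamma$ with probability at least $3/4$.

Output $B_0+RD$. Since $R\le4\|A-B_0\|_p$, it has the required error with probability at least $3/4-1/12$. The $k=O(pL/\varepsilon^2)$ calls to Theorem 3.3 give the query bound.

For $p=2$, instead apply Theorem 3.3 once to $M=Y=E$, with $\delta=c\varepsilon^2/L$. Choose $\hat D\in K$ minimizing $\|D\|_F^2-2h(D)$ to within $\delta$. Then

$$\mathbb E\Big(\|E-\hat D\|_F^2-\min_{D\in K}\|E-D\|_F^2\Big)\le45\delta\ell,$$

and Markov's inequality shows that $B_0+R\hat D\in\mathcal F$ has the required error. ∎

Our main result combines this lemma with a lower bound for the same family.

**Theorem 4.2** (Characterization). *Let $p$ be an even integer or $p=\infty$. For every family $\mathcal F$,*

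$$\frac{c\,\varepsilon}{L^2}\,\kappa_p(\mathcal F,24\sqrt\varepsilon)-1\ \le\ Q_p(\mathcal F,\varepsilon)\ \le\ C\Big(\frac L\varepsilon\Big)^{12}\big(1+\kappa_p(\mathcal F,c\varepsilon/L)\big).$$

*The constants do not depend on $p$. The upper bound is attained with output in $\operatorname{conv}\mathcal F$. The lower bound holds for every $p\in[2,\infty]$.*

As with the fat-shattering dimension (Alon et al., 1997), the two sides use different scales. The theorem nevertheless gives an exact equivalence. For any $f(n)\ge1$, a sequence of families can be learned with $f(n)\operatorname{polylog}n$ queries at every inverse polylogarithmic accuracy if and only if its window entropy is at most $f(n)\operatorname{polylog}n$ at every inverse polylogarithmic scale.

The starting point matters only logarithmically. Write $e_j=\|A-B_j\|_p$ and take $\varepsilon\le1/12$. Run the learner $O(\log(2/\beta))$ times from $B_j$, estimate each error within a factor $1+\varepsilon$, and keep the best output. (For large $p$ the estimates use the exponent $p_0$ of Section 7.4.) With probability $1-\beta$ its error is at most $\mathrm{OPT}+3\varepsilon e_j$. The nearest member $B_{j+1}\in\mathcal F$ then has $e_{j+1}\le3\,\mathrm{OPT}+e_j/2$. Thus $j$ restarts give error $(1+18\varepsilon)\mathrm{OPT}+2^{-j}e_0$, except with probability $(j+1)\beta$.

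The restriction on $p$ is necessary.

**Theorem 4.3** (Other exponents). *Suppose that $1<p<\infty$ is not an even integer. There are $\varepsilon_p,c_p>0$ and $\theta\neq0$ such that, for infinitely many $n$, the family $\mathcal F=\{\theta I,-\theta I\}$ satisfies*

$$Q_p(\mathcal F,\varepsilon_p)\ge c_p\,n^{1/(p+9)},$$

*although $\kappa_p(\mathcal F,\delta)\le\log2$ for every $\delta>0$.*

## 5 Examples

### 5.1 Entropy Bounds

**Theorem 5.1.** *Let $2\le p\le\infty$ and $0<\delta\le1$.*

1. *A finite family has $\kappa_p(\mathcal F,\delta)\le\sqrt{\log|\mathcal F|\,\log(3/\delta)}$.*
2. *A linear family of dimension $d$ has $\kappa_p(\mathcal F,\delta)\le\sqrt d\,\log(3/\delta)$ and $\kappa_p(\mathcal F,1/2)\ge(d/n)\log2$.*
3. *If all members are supported on a pattern with at most $s\ge1$ entries in each row and column, then $\kappa_p(\mathcal F,\delta)\le Cs\delta^{-2}\log n$.*

The last bound comes from adding Gaussian noise that follows the pattern and controlling its spectral norm through row and column variances. Pitas et al. (2018) used this device for convolutional layers, together with the Fourier decomposition that we use next.

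### 5.2 Query Bounds for Common Families

Consider layers on a periodic grid with $a$ input channels, $a$ output channels and filters with $k$ taps. Locally connected layers form a linear family with exactly $ak$ free entries in each row and column.

Convolutional layers also share their weights. In a real Fourier basis they are block diagonal, with blocks of size at most $2a$. Window entropy is invariant under orthogonal changes of basis, so Theorem 5.1(3) applies with $s=2a$. For $p=\infty$, single-tap filters display the whole unit ball of $\mathbb R^{a\times a}$ between one input and one output position. Hence $\kappa_\infty(\mathcal F,1/2)\ge a\log2$.

**Table 1.** Consequences of Theorem 4.2 for a small fixed $\varepsilon$, with $p$ even or infinite. Tildes hide powers of $\log n$.

| Family | Queries |
|---|---|
| Finite, with $N$ members | $\tilde O(\sqrt{\log N})$ |
| Linear, of dimension $d$ | $\tilde O(\sqrt d)$ |
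| Locally connected layers | $\tilde\Theta(ak)$ |
| Convolutional layers | $\tilde O(a)$, and $\tilde\Theta(a)$ for $p=\infty$ |

For $p=2$, the first three rows were known with better logarithmic factors and accuracy dependence (Amsel et al., 2024, 2025).

## 6 Discussion

Window entropy governs the matrix-vector query complexity of all families in the Schatten-$p$ norm, $p>1$, exactly when $p$ is even or infinite. We have not optimized the exponent $12$ or the gap between the two scales. The algorithm enumerates nets and is not computationally efficient in general. For nonconvex families and $p>2$ its output may lie outside the family, and moving to the nearest member can triple the error. The right parameter for the remaining exponents is open.

## 7 Appendix

We use two standard results.

**Fano's inequality.** If $J$ is uniform on $N$ values and can be recovered from $X$ with probability at least $1/2$, then $\log N\le2I(J;X)+2\log2$.

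**Gaussian series** (Tropp, 2015, Theorem 4.1.1). For fixed $Z_i\in\mathbb R^{r\times r}$ and independent standard Gaussians $g_i$,

$$\mathbb E\Big\|\sum g_iZ_i\Big\|_\infty\le\sqrt{2v\log(2r)},\qquad v=\max\Big\{\Big\|\sum Z_iZ_i^\top\Big\|_\infty,\Big\|\sum Z_i^\top Z_i\Big\|_\infty\Big\}.$$

### 7.1 Proof of Theorem 3.1

We have $\mathbb E\hat h(D)=\langle TS^\top,D\rangle-\delta\|DS\|_F^2$, which gives the first claim. Next, $m\big(\hat h(D)-\langle TS^\top,D\rangle-\delta\|DS\|_F^2\big)$ is the expectation over $G'$ of

$$\langle TG,DSG\rangle-\langle TG',DSG'\rangle-\delta\|DSG\|_F^2-\delta\|DSG'\|_F^2 .$$

Write $G=(U+U')/\sqrt2$ and $G'=(U-U')/\sqrt2$, so that $U,U'$ are independent and standard Gaussian. The last display equals

$$\big(\langle TU',DSU\rangle-\delta\|DSU\|_F^2\big)+\big(\langle TU,DSU'\rangle-\delta\|DSU'\|_F^2\big).$$

Its expected maximum over $D$ is at most $2m\mathcal G(T)$. Jensen's inequality and $\|DS\|_F\le1$ finish the proof. ∎

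### 7.2 Proof of Theorem 3.2

**One extraction.** We first show that from $SG$ and $y=PTG'$ one can compute a projector $\Pi\preceq P$ with

$$\mathbb E\operatorname{rank}\Pi\le\frac{3b}{m\delta^4},\qquad \mathcal G(PT)\le2\delta+\delta^{-1}\mathbb E\|\Pi T\|_F^2 .\tag{1}$$

Regard $y$ and $z_D=PDSG$ as vectors in $\mathbb R^{nm}$, and put $\beta=b/(\delta m)$. For a distribution $\rho$ on $\mathcal N$, write $z_\rho=\mathbb E_\rho z_D$ and define the concave functional

$$\Psi(\rho)=\langle y,z_\rho\rangle-\frac\delta2\|z_\rho\|^2-\frac\delta2\mathbb E_\rho\|z_D\|^2-\frac1\beta\mathrm{KL}(\rho\,\|\,\mathrm{uniform}).$$

For $w\in\mathbb R^{nm}$ let $\rho_w(D)\propto\exp\big(\beta\langle w,z_D\rangle-\beta\delta\|z_D\|^2/2\big)$. Let $\mu(w)$ and $\Sigma(w)$ be the mean and covariance of $z_D$ under $\rho_w$. The Jacobian of $\mu$ is $\beta\Sigma$. Thus $w\mapsto w+\delta\mu(w)$ is the gradient of a smooth strongly convex function, and so is a diffeomorphism.

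Let $w$ solve $w+\delta\mu(w)=y$, and put $\rho=\rho_w$ and $f(y)=\mu(w)$. Then $\rho$ satisfies the first-order conditions for $\Psi$, so it is a maximizer. For fixed $G$, the function $f$ is bounded and has Jacobian

$$H=\beta\Sigma(I+\delta\beta\Sigma)^{-1},\qquad 0\preceq H\preceq\delta^{-1}I,\qquad \operatorname{tr}H\le\beta\,\mathbb E_\rho\|z_D\|^2 .$$

Comparing $\rho$ with point masses, and using $b/\beta=\delta m$, gives

$$\max_D\big(\langle y,z_D\rangle-\delta\|z_D\|^2\big)\le\Psi(\rho)+\delta m\le\langle y,f(y)\rangle+\delta m.\tag{2}$$

Since $0\in\mathcal N$, this also shows $\Psi(\rho)\ge-\delta m$. As $\langle y,f\rangle-\frac\delta2\|f\|^2\le\|y\|^2/(2\delta)$, we obtain

$$\mathbb E_\rho\|z_D\|^2\le\|y\|^2/\delta^2+2m.$$

The right side has mean at most $3m/\delta^2$.

Let $H_{11},\dots,H_{mm}$ be the $n\times n$ diagonal blocks of $H$, one for each column of $y$, and put $\Gamma=(\delta/m)\sum_iH_{ii}$. All columns of all $z_D$ lie in the range of $P$. Hence

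$$0\preceq\Gamma\preceq P,\qquad \mathbb E\operatorname{tr}\Gamma\le\frac{3b}{m\delta^2}.$$

Let $\Pi$ project onto the eigenspaces of $\Gamma$ with eigenvalue greater than $\delta^2$. Then $\operatorname{rank}\Pi\le\delta^{-2}\operatorname{tr}\Gamma$ and $\Gamma\preceq\Pi+\delta^2I$. Gaussian integration by parts in $G'$, with $G$ fixed, yields

$$\mathbb E\langle y,f(y)\rangle=\sum_i\mathbb E\operatorname{tr}(PTT^\top PH_{ii})=\frac m\delta\,\mathbb E\operatorname{tr}(T^\top\Gamma T)\le\frac m\delta\big(\mathbb E\|\Pi T\|_F^2+\delta^2\big).$$

The mean of the left side of (2) is at least $m\mathcal G(PT)$, because $\langle y,z_D\rangle=\langle y,DSG\rangle$ and $\|z_D\|\le\|DSG\|_F$. This proves (1).

**Repeated extraction.** Let $J=\lceil\delta^{-2}\rceil$ and $P^{(0)}=P$. For $0\le j<J$, apply (1) to $P^{(j)}$ with fresh randomness to get $\Pi_j$, and put $P^{(j+1)}=P^{(j)}-\Pi_j$. The $\Pi_j$ have orthogonal ranges, so $\sum_j\|\Pi_jT\|_F^2\le1$. For an independent uniform index $j\in\{0,\dots,J-1\}$,

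$$\mathbb E\,\mathcal G(P^{(j)}T)\le2\delta+(\delta J)^{-1}\le3\delta .$$

Set $P'=P-P^{(j)}$. Its expected rank is at most $3bJ/(m\delta^4)\le6b/(m\delta^6)$. Let $h$ be the estimator $\hat h$ for the pair $(P^{(j)}T,S)$, computed with a fresh Gaussian matrix. Theorem 3.1 gives both error bounds. We have used $(J+1)m$ products with each of $T$ and $S$. ∎

### 7.3 Proof of Theorem 3.3

Lemma 2.1(3), applied to $M$ and $M^\top$, gives $Y=TS^\top$ and $Y^\top=\tilde T\tilde S^\top$. Here $\|T\|_F,\|\tilde T\|_F\le1$, and $\|DS\|_F,\|D\tilde S\|_F\le\|D\|_p$ for all $D$. Also $\|Y\|_{p^*}=\|M\|_p^{p-1}\le1$.

Put $m=\lceil24(1+\kappa)\delta^{-6}\rceil$ and $P_0=\tilde P_0=I$. At stage $t=0,\dots,\ell-1$, let $r_t$ be the larger of the ranks of $P_t$ and $\tilde P_t$. If $r_t=0$, all further projectors and estimates are zero.

Otherwise, enlarge both ranges to dimension $r_t$. This exhibits $P_tK\tilde P_t$ as a contractive image of a set $V^\top KW$, so its $\delta$-packing number is at most $e^{\kappa r_t}$. Greedy selection along a fixed dense sequence in $K$, starting at $0$, gives a net $\mathcal N_t\subset P_tK\tilde P_t$ of at most this size. Let $\pi_t:K\to\mathcal N_t$ satisfy

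$$\|P_tD\tilde P_t-\pi_t(D)\|_p\le\delta .$$

Apply Theorem 3.2 twice, with $b=(1+\kappa)r_t$:

1. Use $(P_t,T,\tilde P_tS)$ and $\mathcal N_t$. This gives $P_{t+1}$ and estimates for $(P_t-P_{t+1})Y\tilde P_t$.
2. Use $(\tilde P_t,\tilde T,P_{t+1}\tilde S)$ and the transposed net. This gives $\tilde P_{t+1}$ and estimates for $P_{t+1}Y(\tilde P_t-\tilde P_{t+1})$.

The hypotheses hold because multiplication by a projector does not increase $\|\cdot\|_p$. The two estimated matrices add up to

$$Y_t=P_tY\tilde P_t-P_{t+1}Y\tilde P_{t+1}.$$

Let $h_t$ be the sum of the two estimates, and define $h(D)=\sum_{t<\ell}h_t(\pi_t(D))$.

Each new projector has conditional expected rank at most $r_t/4$. Hence $\mathbb Er_\ell\le n2^{-\ell}\le\delta$. It follows that $Y-\sum_tY_t=P_\ell Y\tilde P_\ell$ vanishes with probability at least $1-\delta$, and its dual norm is always at most $1$.

Since $Y_t=P_tY_t\tilde P_t$ and $\|Y_t\|_{p^*}\le2$, we have $|\langle Y_t,D-\pi_t(D)\rangle|\le2\delta$ for all $D\in K$. Summing the uniform bounds of Theorem 3.2 gives

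$$\mathbb E\sup_{D\in K}\big(h(D)-\langle Y,D\rangle\big)\le(14+2)\delta\ell+\delta\le17\delta\ell .$$

For a fixed $D$, the point $\pi_t(D)$ is determined before the queries of stage $t$. The pointwise bounds therefore apply and give $\mathbb E(\langle Y,D\rangle-h(D))\le(2+2)\delta\ell+\delta\le5\delta\ell$. The number of queries is $O(p\,m\,\delta^{-2}\ell)$. ∎

### 7.4 Proof of Theorem 4.2

**Upper bound.** Let $p_0=2\lceil4\varepsilon^{-1}\log n\rceil$. For even $p\le p_0$, use Lemma 4.1. For $p>p_0$, including $p=\infty$,

$$\|M\|_p\le\|M\|_{p_0}\le(1+\varepsilon/4)\|M\|_p .$$

As $\mathrm{OPT}\le\|A-B_0\|_p$, an $(\varepsilon/4)$-learner for $p_0$ is an $\varepsilon$-learner for $p$. Each local family for $p_0$ is contained in the corresponding one for $p$, so $\kappa_{p_0}(\mathcal F,\delta)\le\kappa_p(\mathcal F,\delta/2)$. Lemma 4.1 again gives the bound.

**Lower bound.** Let $p\in[2,\infty]$, and fix an $\varepsilon$-learner with $Q$ queries, a local family $K$ and a window $V,W\in\mathbb R^{n\times r}$. After translating and rescaling, assume $B_0=0$ and $R=1$. Put $\xi=\sqrt\varepsilon$, $\lambda=1/\xi$ and $\sigma=\xi/(3r)$.

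Let $D_1,\dots,D_N\in K$ have compressions $M_j=V^\top D_jW$ at pairwise distance greater than $24\xi$. A sender holds a uniform index $J$. We use the learner to communicate $J$ to a receiver, who maintains an approximation $X$ of $M_J$, initially $0$.

*One round.* Put $\Delta=M_J-X$ and $\rho=\|\Delta\|_p$. The protocol never increases $\rho$, so $\rho\le1$. The sender sets $H=M_J+\lambda\Delta/\rho$ if $\rho>12\xi$, and $H=0$ otherwise. She draws a fresh standard Gaussian $\Xi\in\mathbb R^{r\times r}$ and answers queries to

$$A=V(H+\sigma\Xi)W^\top.$$

The receiver runs the learner from $B_0=0$ with fresh public randomness and forms $Z=V^\top\hat BW-X$. The sender then sends one bit, saying whether both $\rho>12\xi$ and $\|\Delta-2\varepsilon Z\|_p\le(1-\varepsilon)\rho$. If so, $X$ is replaced by $X+2\varepsilon Z$.

*Progress.* Suppose $\rho>12\xi$. With probability at least $\frac89\cdot\frac23>\frac12$, we have $\|\sigma\Xi\|_p\le\|\sigma\Xi\|_F\le\xi$ and the learner succeeds. We show that the update is then accepted.

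In bases extending $V$ and $W$, the matrix $VHW^\top-D_J$ has upper left block $\lambda\Delta/\rho$, and its other blocks are those of $-D_J$. Two uses of Lemma 2.1(1) bound its norm by $\sqrt{\lambda^2+2}\le\lambda+\xi$. Hence $\mathrm{OPT}\le\lambda+2\xi$. Since $\|A\|_p\le3\lambda$, the learner's error is at most $\lambda+5\xi$. Compressing to the window and removing the noise gives

$$\|(1+\lambda/\rho)\Delta-Z\|_p\le\lambda+6\xi .$$

For $\tau=2\varepsilon$ we have $\tau(1+\lambda/\rho)\le1$, because $\rho/(\rho+\lambda)\ge6\varepsilon$. Therefore

$$\|\Delta-\tau Z\|_p\le\big(1-\tau(1+\lambda/\rho)\big)\rho+\tau(\lambda+6\xi)=\rho-\tau(\rho-6\xi)\le(1-\varepsilon)\rho .$$

At most $k=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$ accepted updates are needed to reach $\rho\le12\xi$. This takes at most $2k$ rounds in expectation. So after $4k$ rounds, with probability at least $1/2$, the packing point nearest to $X$ is $M_J$.

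*Information.* A query reveals at most $r$ linear functionals of $H+\sigma\Xi$. Orthonormalize the functionals of a round as they arrive. Given $J$ and the past, each new value is Gaussian with variance $\sigma^2$ and a mean of absolute value at most $\|H\|_F\le2\lambda\sqrt r$. By the Gaussian channel bound, its conditional mutual information with $J$ is at most $\frac12\log(1+36r^3/\varepsilon^2)\le CL$.

The chain rule and Fano's inequality now give

$$\log N\le8k\,(CQrL+\log2)+2\log2 .$$

Since $k=O(L/\varepsilon)$, dividing by $r$ and taking the supremum proves the lower bound. ∎

### 7.5 Proof of Theorem 4.3

Constants in this proof may depend on $p$. The number of queries is $m$, and $o(\cdot)$ refers to $m\to\infty$. We construct a diagonal matrix $\Lambda$ and take $A=s\,O\Lambda O^\top$, where $O$ is Haar orthogonal and $s$ is a uniform sign. We show that $m$ queries cannot reveal $s$, whereas a learner would.

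**Step 1: the spectrum.** Fix an integer $k$ with $2k\ge p+3$. For $1\le i\le k$ let

$$\alpha_i=\frac1{i\prod_{1\le l\le k,\ l\ne i}(i^2-l^2)},\qquad \phi(b)=\sum_{i=1}^k|\alpha_i|\,\big|i\operatorname{sign}\alpha_i-b\big|^p .$$

Then $-\phi'(0)/p=\sum_i\alpha_ii^{p-1}$ is the divided difference of $u\mapsto u^{p/2-1}$ at $1,4,\dots,k^2$. Since $p$ is not even, no derivative of this function vanishes on $(0,\infty)$. The mean value theorem for divided differences gives $\phi'(0)\neq0$. Fix $\theta$ with $\phi(\theta)<\phi(0)$.

Let $H\ge2k$ be a constant to be chosen, let $d=2m$, and let $\mathcal X=\{1,\dots,k\}\cup\{H,2H,\dots,dH\}$. For $x\in\mathcal X$ put

$$a_x=\frac{\prod_{l=1}^d(-H^2l^2)}{x\prod_{x'\in\mathcal X\setminus\{x\}}(x^2-x'^2)} .$$

A divided difference on $k+d$ nodes annihilates polynomials of degree at most $k+d-2$. Hence

$$\sum_{x\in\mathcal X}a_xx^j=0\qquad\text{for all odd }1\le j\le4m.\tag{3}$$

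Uniformly in $d$, for $i\le k$ we have

$$a_i=\alpha_i\prod_{l=1}^d\Big(1-\frac{i^2}{H^2l^2}\Big)^{-1}=\alpha_i\big(1+O(H^{-2})\big).$$

For $1\le j\le d$, the identity

$$\prod_{l\le d,\ l\ne j}\frac{l^2}{|l^2-j^2|}=\frac{2(d!)^2}{(d-j)!\,(d+j)!}\le2$$

gives $|a_{Hj}|=O((Hj)^{1-2k})$. Consequently $\sum_j|a_{Hj}|(Hj)^p=O(H^{-2})$.

Let $N=m^{p+9}$, and give the points $\pm x$, $x\in\mathcal X$, the weights

$$w_{\pm x}=N\max\{\pm a_x,0\}+m^7.$$

Let $\Lambda$ have each $z\in\pm\mathcal X$ as an eigenvalue with multiplicity $\lceil w_z\rceil$. Its dimension is $n=\Theta(N)$. For $b\in\{0,\theta,-\theta\}$,

$$N^{-1}\|\Lambda-bI\|_p^p=\phi(b)+O(H^{-2})+O(H^p/m).$$

Fix $H$ large enough. There is then $\gamma>0$ such that, for all large $m$,

$$\|A-s\theta I\|_p\le\|A\|_p-\gamma N^{1/p},\qquad \|A\pm\theta I\|_p=O(N^{1/p}),\qquad\|A\|_p=\Theta(N^{1/p}),\qquad\|A\|_\infty=O(m).\tag{4}$$

**Step 2: reduction to Gram matrices.** Let $g_1,\dots,g_m\in\mathbb R^n$ be independent standard Gaussians. Following Chewi et al. (2024), we simulate any $m$-query algorithm from the numbers

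$$g_a^\top(s\Lambda)^jg_b,\qquad a,b\le m,\quad0\le j\le2m,\tag{5}$$

without further knowledge of $s$.

Sample $O$ lazily. Maintain an isometry from a subspace $\mathcal U$ onto the span $\mathcal V$ of the queries and answers so far. Conditionally on what has been revealed, $O$ is uniform among its orthogonal extensions. Vectors of $\mathcal U$ are stored as linear combinations of the $(s\Lambda)^jg_a$.

Suppose the $t$-th query $x$ has a component outside $\mathcal V$. The preimage of its direction is uniform on the unit sphere of $\mathcal U^\perp$, and we realize it as the normalized projection of $g_t$. Extend the isometry accordingly. Now $O^\top x$ is stored, and we can form $s\Lambda O^\top x$. If this vector has a component outside the current $\mathcal U$, map its direction to a uniform unit vector orthogonal to the current $\mathcal V$. This determines $Ax$. Only powers $j\le m$ occur, so every inner product needed is determined by (5).

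**Step 3: the sign is hidden.** The data (5) are the matrices $\sum_z(sz)^jW_z$, where the $W_z$ are independent $m\times m$ Wishart matrices with $\lceil w_z\rceil$ degrees of freedom. Let $\Xi$ be a centered symmetric Gaussian matrix with independent entries of variance $1$ above the diagonal and $2$ on it. For $w\ge2m$,

$$d_{\rm TV}\big(\mathrm{Wishart}_m(\lceil w\rceil),\ wI+\sqrt w\,\Xi\big)=O(m^2/\sqrt w).\tag{6}$$

This is a crude form of a well-known approximation (Bubeck et al., 2016). To verify it, reveal the Wishart matrix row by row. Given the leading block $W'$ of size $a-1$, the next off-diagonal row is $N(0,W')$. Its distance from $N(0,wI)$ is $O(\|W'/w-I\|_F)$, which has mean $O(m/\sqrt w)$. The next diagonal entry is an independent $\chi^2_{\lceil w\rceil-a+1}$ variable plus an already determined nonnegative term of mean $a-1$. Since $d_{\rm TV}(\chi^2_v,N(v,2v))=O(v^{-1/2})$, its expected distance from $N(w,2w)$ is also $O(m/\sqrt w)$. Summing over rows proves (6).

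Replace every $W_z$ by an independent $w_zI+\sqrt{w_z}\,\Xi_z$. There are $O(m)$ of them and $w_z\ge m^7$, so the total variation cost is $O(m^{-1/2})$. The resulting data are jointly Gaussian. Their mean and covariance depend only on $\sum_zw_z(sz)^j$ for $j\le4m$. By (3), these sums do not depend on $s$. Hence no $m$-query algorithm guesses $s$ with probability greater than $1/2+o(1)$.

**Step 4: a learner finds the sign.** By (4), for a small enough constant $\varepsilon_p$, a successful $\varepsilon_p$-learner started at $\theta I$ has

$$\|A-\hat B\|_p\le\|A\|_p-\tfrac\gamma2N^{1/p}.$$

Let $Y=\operatorname{sign}(A)|A|^{p-1}/\|A\|_p^{p-1}$, so that $\|Y\|_{p^*}=1$ and $\langle Y,A\rangle=\|A\|_p$. Success implies

$$\langle Y,\hat B\rangle\ge\tfrac\gamma2N^{1/p},\qquad\|\hat B\|_p\le2\|A\|_p .\tag{7}$$

Likewise (4) gives $s\theta\operatorname{tr}Y\ge\gamma N^{1/p}$ and $\|Y\|_\infty=O((m^p/N)^{1/p^*})$.

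Suppose the learner uses at most $m$ queries. Let $P$ project onto the final $\mathcal V^\perp$, which has dimension $n'\ge n-2m$. The matrix $Y-PYP$ has rank at most $4m$, so

$$\|Y-PYP\|_{p^*}\le2(4m)^{1/p^*}\|Y\|_\infty=o(1).$$

Also $|\operatorname{tr}Y-\operatorname{tr}PY|\le2m\|Y\|_\infty=o(N^{1/p})$. Thus $\operatorname{tr}PY$ has the sign of $s\theta$ for large $m$.

Condition on $s$, the transcript and the learner's randomness. By Step 2, the law of $Y$ is invariant under orthogonal conjugations that fix $\mathcal V$ pointwise. The traceless symmetric matrices on $\mathcal V^\perp$ form an irreducible representation of this group, of dimension $\Theta(n^2)$. Therefore

$$\langle PYP,\hat B\rangle-\operatorname{tr}(PY)\operatorname{tr}(P\hat B)/n'$$

has conditional second moment $O(\|Y\|_F^2\|\hat B\|_F^2/n^2)$. This is $O(\|\hat B\|_p^2/n)$, because one of $p,p^*$ is at most $2$. By Chebyshev's inequality, with probability $1-o(1)$,

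$$\langle Y,\hat B\rangle=\operatorname{tr}(PY)\operatorname{tr}(P\hat B)/n'+o(1)\,\|\hat B\|_p .$$

Together with (7), this shows that $\theta\operatorname{tr}(P\hat B)$ has sign $s$ with probability at least $2/3-o(1)$. This quantity is computed without further queries, contradicting Step 3. Hence $Q_p(\mathcal F,\varepsilon_p)>m$ for all large $m$, with $n=\Theta(m^{p+9})$. ∎

### 7.6 Proof of Theorem 5.1

The unit ball of a $d$-dimensional normed space has $\delta$-packing number between $\delta^{-d}$ and $(3/\delta)^d$. So the log packing number in a window of dimension $r$ is at most $\min\{\log|\mathcal F|,\,r^2\log(3/\delta)\}$ in case 1, and at most $\min\{d,r^2\}\log(3/\delta)$ in case 2. Bounding each minimum by the geometric mean gives the upper bounds. The window $r=n$ gives the lower bound in case 2.

For case 3, let $v_i$ and $w_j$ be the rows of $V$ and $W$, written as column vectors. Put $\omega_{ij}=\|v_i\|^2+\|w_j\|^2\le2$ and $\vartheta=1-2/p$. Discard positions with $\omega_{ij}=0$, which do not affect compressions. On the remaining positions of the pattern, let $U$ have independent entries

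$$U_{ij}\sim N(0,\sigma^2\omega_{ij}^{-\vartheta}),\qquad \sigma=\frac{\delta\,r^{-1/p}}{8\sqrt{s\log(2n)}} .$$

Since $\sum_iv_iv_i^\top=\sum_jw_jw_j^\top=I$, the Gaussian series $V^\top UW=\sum U_{ij}v_iw_j^\top$ has variance parameter at most $2s\sigma^2$. Hence

$$\mathbb E\|V^\top UW\|_p\le r^{1/p}\cdot2\sigma\sqrt{s\log(2r)}\le\delta/4.$$

Let $D_1,\dots,D_N\in K$ have compressions more than $\delta$ apart, and let $J$ be uniform. By Markov's inequality, $J$ can be recovered with probability at least $1/2$ from the retained entries of $D_J+U$. The mutual information is at most

$$\max_{D\in K}\frac1{2\sigma^2}\sum_{i,j}D_{ij}^2\,\omega_{ij}^{\vartheta}.$$

We have $\omega_{ij}^\vartheta\le\|v_i\|^{2\vartheta}+\|w_j\|^{2\vartheta}$. For $p\ge2$, the vector of Euclidean row norms of $D$ has $\ell_p$ norm at most $\|D\|_p\le1$, and so does the vector of column norms. Hölder's inequality and $\sum\|v_i\|^2=\sum\|w_j\|^2=r$ bound the sum by $2r^\vartheta$. The information is therefore at most $r^\vartheta/\sigma^2=64\,s\,r\,\delta^{-2}\log(2n)$, and Fano's inequality completes the proof. ∎
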